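\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathrm{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\El}{\mathcal{E}_{\M}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\nin}{\mathrm{in}}
\newcommand{\nout}{\mathrm{out}}
\newcommand{\pr}[1]{\mathit{#1}}

\title{The Least Basis for Composing Relational Features, with an Application to the Depth of Compositional Relational Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three questions arise when relational features are built by composition: (1) which features can be built from a given set of primitives; (2) which primitives are indispensable; and (3) how many compositions are needed. Srinivasan, Baskar, Dash and Shah gave a sufficient condition for the first. It shows that every feature-clause in a mode language $\M$ can be derived from the $\M$-simple clauses by adding equalities ($\rho_1$) and conjoining bodies ($\rho_2$). We replace their condition by one that is necessary and sufficient, for any set of primitives. We then identify a subclass of the $\M$-simple clauses, called \emph{elementary}, and prove that a set of primitives is complete exactly when it contains an equivalent of every elementary clause. This least basis can be finite when there are infinitely many inequivalent $\M$-simple clauses, and its members can be evaluated in polynomial time. For every feature, we determine the exact number of $\rho_1$ steps needed to derive it from this basis. For reduced clauses the number is computable in polynomial time if the modes are non-recursive or have at most one output each, and it is NP-hard for a single mode with two outputs. As an application, we determine the least depth at which a feature can occur in a Compositional Relational Machine over this basis, to within two layers.
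\end{abstract}

\section{Introduction}

Inductive Logic Programming (ILP) has a long tradition of describing structured objects by relational features and passing the feature values to a statistical learner \citep{kramer}. The admissible features are usually specified by mode-declarations \citep{muggleton}. There are far too many to list, so it is natural to look for a small stock of primitives from which the others can be assembled. \citet{mccreath} proposed \emph{simple clauses} for this purpose, in a setting with determinate predicates.

\citet{sbds} removed the need for determinacy. They defined the $\M$-simple clauses of a mode language, and two operators: $\rho_1$ equates two variables, and $\rho_2$ conjoins two bodies. Their Derivation Lemma says that a clause $C$ is derivable, up to equivalence, from a set $S$ of $\M$-simple clauses whenever the maximal $\M$-simple subclauses of $C$ are instances of members of $S$. It is the completeness result behind their Compositional Relational Machines (CRMs), which are neural networks whose structure is a derivation graph.

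The lemma leaves three gaps. First, its condition is not necessary, so it cannot tell us what a chosen set of primitives fails to express. Secondly, $\M$-simple clauses can be very complicated. Three non-recursive modes already give infinitely many inequivalent ones, and evaluating them is NP-hard. Thirdly, the derivation in its proof can use quadratically many equalities, and no lower bound is given. Our contributions address these gaps:

\begin{description}
\item[(a) Conceptual] We characterise the clauses derivable from any set of primitives (Theorem~\ref{thm:exact}). We show that every constrained mode language has a least complete set of primitives, unique up to equivalence, and we describe it (Theorem~\ref{thm:least}).
\item[(b) Quantitative] We find the exact number of $\rho_1$ steps needed to derive each clause from this set (Theorem~\ref{thm:cost}). It is at most linear in the length of the clause.
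\item[(c) Application] We determine the CRM depth needed for each feature to within an additive constant of 2 (Theorem~\ref{thm:depth}). We also give algorithms, and a hardness result, for finding derivations with the fewest equalities (Theorem~\ref{thm:compute}).
\end{description}

Section~\ref{sec:comp} develops the theory of composition and Section~\ref{sec:crm} applies it to CRMs. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Relational Features and their Least Basis}
\label{sec:comp}

\subsection{Preliminaries}

We use the setting of \citet{sbds}. A mode-declaration marks each argument place of a predicate as an input ($+\gamma$), an output ($-\gamma$) or a constant ($\#\gamma$), where $\gamma$ is a type. The set $\M$ of declarations is \emph{constrained}: each predicate has one declaration (MC1); each body predicate has an input (MC2); and the head predicate $p$ is unary and never occurs in a body (MC3).

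A \emph{symbol} is a body predicate with its constant places filled by ground terms. From now on, ``place'' means an input or output place. By MC1, each place of a symbol has a fixed type and direction, and it always holds a variable. Every clause has the head $p(X)$, so we identify a clause with its set of body literals, which we take to be non-empty. Variables other than $X$ are \emph{local}, and $\Var(C)$ consists of $X$ and the local variables of $C$.

\begin{definition}[Mode Language]
A consistently typed clause is in $\Lang$ if its body can be ordered so that every input place holds either $X$ or an output variable of an earlier literal.
\end{definition}

An output place may hold a variable that has occurred before. The \emph{dependency graph} of an ordered clause has an arc from the head to each literal with input $X$, and an arc from each body literal to each later literal that takes one of its outputs as an input. The clause is \emph{$\M$-simple} if this graph has exactly one sink. $\pr{Basis}(C)$ contains, for each sink, the subclause formed by that sink and its ancestors. The union of $\pr{Basis}(C)$ is $C$.

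Derived clauses may also contain equalities between variables of the same type. The \emph{solved form} $\overline D$ of such a clause $D$ is obtained by replacing each class of equated variables by one representative ($X$, for the class of $X$) and deleting the equalities. It is equivalent to $D$. We keep $\Lang$ free of equalities. If $\M$ declares $+\gamma=+\gamma$, we simply pass to solved forms.

Throughout, $\equiv$ is logical equivalence, independent of background knowledge and of the extensions of the types. A \emph{homomorphism} $h:C\to D$ is a substitution that fixes $X$ and has $h(C)\subseteq D$. On $\Lang$, it sends variables to variables of the same type. A clause is \emph{reduced} if each homomorphism from it to itself is an automorphism. We use three standard facts \citep{plotkin,chandra,gottlob}.
\begin{enumerate}
\item[F1.] For $C,D\in\Lang$, we have $C\equiv D$ iff there are homomorphisms in both directions.
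\item[F2.] Each $C$ has an equivalent reduced subclause $\red(C)$, unique up to renaming.
\item[F3.] If $C$ is reduced and $C\equiv D$, there are homomorphisms $\iota:C\to D$ and $\tau:D\to C$ with $\tau\circ\iota$ the identity. In particular, $\tau$ is onto.
\end{enumerate}
If $C\in\Lang$ then $\red(C)\in\Lang$: map $C$ onto $\red(C)$, and order the literals by their first preimages.

\begin{definition}[Derivation]
The operator $\rho_1$ appends to a clause an equality between two of its variables that are distinct and have the same type. The operator $\rho_2$ concatenates two bodies, without renaming. A \emph{derivation} from $S\subseteq\Lang$ is a sequence of clauses, each of which is either an \emph{input} (a copy of a member of $S$ with fresh local variables) or the result of a $\rho_1$ or $\rho_2$ \emph{step} on earlier clauses. We assume that every clause contributes to the last one. If the last clause is equivalent to $C$, we call this a derivation \emph{for} $C$, and say that $S$ \emph{generates} $C$. The set $S$ is \emph{complete} if it generates every clause of $\Lang$.
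\end{definition}

The last clause consists of the union of the inputs and the equalities added by $\rho_1$. So a derivation can be made \emph{linear}, with the same inputs and equalities, by conjoining the inputs one at a time and adding the equalities afterwards. This is the Linear Derivation Lemma of \citet{sbds}.

\begin{remark}
\citet{sbds} state $\rho_1$ for output variables. Every local variable is an output variable, so our definition differs only in allowing an equality with $X$. This makes no difference unless the head type is also an output type. In that case their lemma also needs some way of identifying a variable with $X$: consider $S=\{q(X,Y)\}$ and $C=q(X,X)$. One may instead keep their operator and let an input be an instance in which $X$ replaces some local variables. This generates the same clauses. Our convention counts these identifications as steps.
\end{remark}

\subsection{Derivations from an Arbitrary Set}

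The proof of the Derivation Lemma identifies all the copies of each variable. Our starting point is that it is enough to glue together one chosen copy of each literal. The other copies then become redundant.

\begin{definition}[Lifting]
Let $C,W\in\Lang$. A \emph{lifting} of $C$ to $W$ is a homomorphism $g:W\to C$ together with a \emph{chosen} literal $\hat l\in W$ for each $l\in C$, such that $g(\hat l)=l$. Let $\hat V$ consist of $X$ and the variables of the chosen literals. The \emph{excess} of the lifting is $|\hat V|-|\Var(C)|$.
\end{definition}

\begin{lemma}[Gluing Lemma]
\label{lem:glue}
Let $C,W\in\Lang$, with $C$ reduced. Then $W$ can be made equivalent to $C$ by appending at most $k$ equalities iff there is a lifting of $C$ to $W$ with excess at most $k$.
\end{lemma}

\begin{proof}
Take a lifting. The map $g$ sends $\hat V$ onto $\Var(C)$ and preserves types. In each of its fibres in $\hat V$, pick one variable and equate each of the others with it. The number of equalities is the excess. Let $D$ be the resulting clause and $\pi:W\to\overline D$ the map to its solved form. Equated variables have the same image under $g$, so $g$ induces a homomorphism $\overline D\to C$. Conversely, send each $Y\in\Var(C)$ to the common $\pi$-image of its fibre in $\hat V$. This fixes $X$ and sends $l$ to $\pi(\hat l)$, so it is a homomorphism $C\to\overline D$. Hence $D\equiv C$.

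Now suppose $D\equiv C$ is obtained from $W$ by at most $k$ equalities. Let $\pi$ be as before, and take $\iota:C\to\overline D$ and $\tau:\overline D\to C$ from F3. Put $g=\tau\circ\pi$. Since $\pi$ is onto, we can choose $\hat l$ with $\pi(\hat l)=\iota(l)$, and then $g(\hat l)=l$. The set $\pi(\hat V)=\iota(\Var(C))$ has $|\Var(C)|$ elements. One equality lowers the number of classes that meet $\hat V$ by at most one. Therefore $|\hat V|-|\Var(C)|\le k$.
\end{proof}

We say that $S$ \emph{covers} a literal $l$ of $C$ if $l$ is in the image of a homomorphism from some member of $S$ to $C$.

\begin{theorem}[Exact Derivation Theorem]
\label{thm:exact}
Let $S\subseteq\Lang$ and $C\in\Lang$. Then $S$ generates $C$ iff $S$ covers every literal of $\red(C)$.

Suppose this holds, and $\red(C)$ has $n$ literals, $v$ local variables, and at most $a$ places per literal. Then there is a linear derivation for $C$ with at most $n-1$ steps $\rho_2$ and at most $an-v$ steps $\rho_1$.
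\end{theorem}

\begin{proof}
Given a derivation for $C$, let $W$ be the union of its inputs. Lemma~\ref{lem:glue} gives a lifting of $\red(C)$ to $W$. The restriction of $g$ to an input containing $\hat l$ shows that $l$ is covered.

Conversely, for each $l\in\red(C)$ take a fresh copy of a member of $S$ that covers $l$, and let $\hat l$ be a preimage of $l$ in it. The copies share no local variable, so the homomorphisms combine into a lifting. It has $|\hat V|\le an+1$. Conjoin the copies and apply Lemma~\ref{lem:glue}.
\end{proof}

\begin{remark}
The Derivation Lemma is a special case. Its hypothesis is that $\pr{Basis}(C)\subseteq S\theta$ for some substitution $\theta$. Then $S$ covers every literal of $C$. Composing with a homomorphism from $C$ onto $\red(C)$ shows that $S$ covers every literal of $\red(C)$.
\end{remark}

\subsection{Elementary Feature-Clauses}

An elementary clause records one way of supplying the inputs of one literal, with no sharing of variables beyond what this requires.

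\begin{definition}[Elementary Clause]
Elementary clauses and their \emph{sinks} are defined recursively. Take a literal $\lambda$ in which $X$ is in no output place and no local variable occurs twice. For each local input variable $U$ of $\lambda$, take an elementary clause $E^U$ whose sink has $U$ as an output. Suppose that the $E^U$ share no local variable with each other, and that $U$ is the only local variable shared by $E^U$ and $\lambda$. Then $\{\lambda\}\cup\bigcup_U E^U$ is elementary, with sink $\lambda$. We write $\El$ for the set of elementary clauses, up to renaming.
\end{definition}

The recursion starts with literals whose inputs all hold $X$. In an elementary clause $E$, each local variable is in exactly one output place and at most one input place, and $X$ is in no output place. Each literal other than the sink feeds exactly one input place. The literals therefore form a tree directed towards the sink, and $E$ is an $\M$-simple clause of $\Lang$. For $\lambda\in E$, the subtree rooted at $\lambda$ is an elementary clause, denoted by $E_\lambda$.

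\begin{example}
\label{ex:graph}
Take the head mode $p(+\pr{graph})$ and the body modes
\[
\pr{edge}(+\pr{graph},-\pr{node},-\pr{node}),\qquad
\pr{tag}(+\pr{node},-\pr{label}),\qquad \pr{good}(+\pr{label}).
\]
There are five elementary clauses: $\pr{edge}(X,U,V)$ alone; its extensions by $\pr{tag}(U,L)$ and by $\pr{tag}(V,L)$; and the extensions of these two by $\pr{good}(L)$.

For a digraph $G$ without isolated vertices, let $C_G$ consist of $\pr{edge}(X,U_i,U_j)$ for each arc $(i,j)$, then $\pr{tag}(U_i,L)$ for each vertex $i$, and finally $\pr{good}(L)$. This clause is $\M$-simple. It maps to $C_H$ iff $G$ has a homomorphism to $H$. Loopless complete digraphs thus give infinitely many inequivalent $\M$-simple clauses. Evaluating $C_G$ on facts that describe a symmetric triangle decides whether $G$ is 3-colourable.
\end{example}

\begin{example}
The chemical modes of \citet{sbds} include
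\[
\pr{has\_struc}(+\pr{mol},-\pr{atomids},-\pr{length},\#\pr{structype}),\qquad
\pr{gteq}(+\pr{length},\#\pr{length}).
\]
With $s\ge2$ structure types and $b\ge1$ thresholds, these two modes have $s(b+1)$ elementary clauses. Now let $\mathcal A$ be a non-empty family of $\lfloor s/2\rfloor$-element sets of structure types. Take the literals $\pr{has\_struc}(X,B_A,L,\sigma)$ for $\sigma\in A\in\mathcal A$, followed by one fixed $\pr{gteq}$ literal on $L$. This clause is $\M$-simple, and it maps to the clause for $\mathcal A'$ iff $\mathcal A\subseteq\mathcal A'$. Hence there are at least $2^{\binom{s}{\lfloor s/2\rfloor}}-1$ inequivalent $\M$-simple clauses.
\end{example}

\begin{lemma}[Unfolding Lemma]
\label{lem:unfold}
For every $C\in\Lang$ and $l\in C$, there is a homomorphism from an elementary clause to $C$ that sends the sink to $l$. We call it an \emph{unfolding} of $C$ at $l$.
\end{lemma}

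\begin{proof}
Use induction on the position of $l$. Form $\lambda$ from $l$ by putting a different fresh variable in each output place, and in each input place that holds a local variable. Suppose an input place held $Y$ and now holds $U$. Take the first literal with output $Y$, which precedes $l$, and an unfolding at that literal on fresh variables. Rename the corresponding output of its sink to $U$. These clauses and $\lambda$ form an elementary clause. Their homomorphisms agree with $\lambda\mapsto l$ on the shared variables.
\end{proof}

\begin{lemma}[Rigidity Lemma]
\label{lem:rigid}
Let $E,F$ be elementary, and let $h:E\to F$ send the sink of $E$ to $\lambda'$. Then $h$ is an isomorphism onto $F_{\lambda'}$. Consequently, elementary clauses are reduced, and equivalent elementary clauses differ only by renaming.
\end{lemma}

\begin{proof}
Use induction on $E$, and let $\lambda$ be its sink. The outputs of $\lambda$ are distinct local variables, as are those of $\lambda'$, so $h$ matches them bijectively. Where $\lambda$ has input $X$, so does $\lambda'$. Suppose an input place of $\lambda$ holds a local variable $U$. Then $h(U)$ is an output of the image of the sink of $E^U$. So $h(U)$ is local, and that image is the unique literal feeding this place of $\lambda'$. By induction, $h$ maps $E^U$ isomorphically onto the subtree feeding that place. Different subtrees share no local variable, in $E$ or in $F$, and each meets the literal it feeds in just one local variable. Hence $h$ is an isomorphism onto $F_{\lambda'}$. In particular, every homomorphism between elementary clauses is injective, which gives the last sentence.
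\end{proof}

\begin{theorem}[Least Basis Theorem]
\label{thm:least}
A set $S\subseteq\Lang$ is complete iff every elementary clause is equivalent to a member of $S$. Thus $\El$ is complete, none of its members can be removed, and up to equivalence it is contained in every complete set.
\end{theorem}

\begin{proof}
Suppose $S$ contains an equivalent of each elementary clause. Let $C\in\Lang$ and $l\in\red(C)$, and take an unfolding $E\to\red(C)$ at $l$. Since $E$ is reduced, F3 gives a homomorphism from a member of $S$ onto $E$. So $S$ covers $l$, and Theorem~\ref{thm:exact} shows that $S$ generates $C$.

Conversely, suppose $S$ generates an elementary clause $E$. As $E$ is reduced, Theorem~\ref{thm:exact} gives $D\in S$, a literal $l\in D$, and $h:D\to E$ sending $l$ to the sink of $E$. Let $u:F\to D$ be an unfolding at $l$. The map $h\circ u:F\to E$ sends sink to sink, so it is an isomorphism by Lemma~\ref{lem:rigid}. Then $u\circ(h\circ u)^{-1}$ maps $E$ to $D$, and $D\equiv E$. Finally, distinct members of $\El$ are inequivalent by Lemma~\ref{lem:rigid}, so none can be removed.
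\end{proof}

In Example~\ref{ex:graph}, five clauses therefore generate every $C_G$. The Derivation Lemma does not give this, because $C_G$ is the only member of its own basis.

Consider the graph on the symbols that occur in $\Lang$, with an arc from $q$ to $q'$ whenever an output type of $q$ is an input type of $q'$. We call $\M$ \emph{non-recursive} if this graph is acyclic.

\begin{proposition}
\label{prop:finite}
(a) If there are finitely many symbols, a finite complete set exists iff $\M$ is non-recursive. (b) Given an elementary clause, a value for $X$ and a finite set of ground facts, the feature can be evaluated in polynomial time.
\end{proposition}

\begin{proof}
(a) By Theorem~\ref{thm:least}, the question is whether $\El$ is finite. If $\M$ is non-recursive, elementary clauses are trees of bounded height and branching, so it is. Now let $q\to q'$ be an arc and let $E$ be elementary with sink symbol $q$. By Lemma~\ref{lem:unfold}, some elementary clause has sink symbol $q'$. Feeding the appropriate input of that sink from a fresh copy of $E$ instead gives an elementary clause larger than $E$. Repeating this around a cycle gives infinitely many.

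(b) Work from the leaves to the sink. For each literal, retain a matching fact if each of its local inputs is the relevant output of a fact retained for the literal feeding that place. Different subtrees share no local variable, so the feature is true iff a fact is retained for the sink. This is the semijoin method of \citet{yannakakis}.
\end{proof}

The constraint MC1 is stricter than ILP systems usually require. The next result shows what it is needed for.

\begin{proposition}
\label{prop:mc1}
Drop MC1, and let each literal of an elementary clause use any one declaration of its predicate. The elementary clauses are still complete. However, there is a set of three body modes for which no complete set is minimal under inclusion.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:mc1}.
\end{proof}

\subsection{The Cost of a Derivation}

An elementary input supplies some of the sharing between variables for free. The next definition measures how much.

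\begin{definition}[Linking]
A \emph{link} of $C$ is a pair consisting of an output place and an input place that hold the same local variable. It leads from the literal of the first place to the literal of the second. A \emph{linking} is a set of links such that:
\begin{enumerate}
\item[L1.] at most one link leaves each literal;
\item[L2.] at most one link enters each input place; and
\item[L3.] the links form no directed cycle or loop on the literals.
\end{enumerate}
A place is \emph{active} unless it is an input place holding $X$. Let $C$ have $n$ literals, $v$ local variables and $w$ active places, and let $\mu$ be the largest size of a linking. We define
\[
\kappa(C)=w-v-\mu .
\]
\end{definition}

\begin{theorem}[Cost Theorem]
\label{thm:cost}
Let $C\in\Lang$ be reduced. The least number of $\rho_1$ steps in a derivation for $C$ from $\El$ is exactly $\kappa(C)$. It is attained by a linear derivation with $n-\mu$ inputs.
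\end{theorem}

\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

\begin{example}
With the modes $r(+\gamma,-\gamma)$ and $u_1(+\gamma),\dots,u_k(+\gamma)$, consider the reduced clause
\[
p(X)\leftarrow r(X,Y_1),r(Y_1,Y_2),\dots,r(Y_{k-1},Y_k),\,u_1(Y_k),\dots,u_k(Y_k).
\]
Its basis consists of $k$ chains. Identifying all the copies of each variable takes $k(k-1)$ equalities. Here $w=3k-1$ and $v=\mu=k$, so $\kappa=k-1$. An optimal derivation equates only the last variables of the chains.
\end{example}

\begin{remark}
\label{rem:size}
With recursive modes, the inputs can be long even though the derivation has few steps. For the mode $q(+\gamma,+\gamma,-\gamma)$, take the reduced clause
\[
q(X,X,Y_1),\ q(Y_1,Y_1,Y_2),\ \dots,\ q(Y_{n-1},Y_{n-1},Y_n).
\]
If a literal of an elementary clause maps to the $i$th literal, with $i>1$, then it is fed by two literals that map to the $(i-1)$th. So covering the last literal takes at least $2^n-1$ literals. The inputs need not be written out, however. Those built in Appendix~\ref{app:cost} have at most $2n$ different subtrees up to renaming: one for each chosen literal and one for each unfolding. By sharing subtrees, they can be stored, and evaluated as in Proposition~\ref{prop:finite}, in time polynomial in the sizes of $C$ and the facts.
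\end{remark}

\section{Application to Compositional Relational Machines}
\label{sec:crm}

The structure of a CRM is the graph of a derivation. It has a vertex for each clause, and an edge from each operand to the result of a step. The \emph{depth} of a derivation is the number of edges on a longest path. It is the number of composition layers below the last feature.

\subsection{Depth and Size}

The \emph{components} of a clause are the classes of literals connected through shared local variables. Let $c_0(C)$ be the number of components that are themselves elementary clauses, and put
\[
N(C)=\kappa(C)+c_0(C).
\]

\begin{theorem}[Depth Theorem]
\label{thm:depth}
Let $C\in\Lang$ be reduced and let $N=N(C)$. Then $N\ge1$, and among derivations for $C$ from $\El$:
\begin{enumerate}
\item[(a)] the least number of steps is between $N-1$ and $3N-1$, and so is the least depth of a linear derivation;
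\item[(b)] the least depth is between $\lceil\log_2N\rceil$ and $\lceil\log_2N\rceil+2$.
\end{enumerate}
Both upper bounds can be met with exactly $\kappa(C)$ steps $\rho_1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:depth}.
\end{proof}

The randomised construction of CRMs by \citet{sbds} uses only linear derivations. This loses no features. Over $\El$, though, it makes the depth needed for every feature exponential in the optimal depth.

Part (b) lets one input feed several vertices, whose clauses then share its variables. The definition of $\rho_2$ permits this. If we prefer the operands of $\rho_2$ to share no local variable, we should use \emph{tree-like} derivations, in which no clause is used twice as an operand. Their depth depends on treewidth as well.

\begin{proposition}
\label{prop:tree}
Let $C$ be reduced, with $n$ literals of at most $a$ places each. Join two local variables if they occur in a common literal, and let $t$ be the treewidth of this graph ($t=0$ if it is empty). The least depth $d$ of a tree-like derivation for $C$ from $\El$ satisfies
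\[
d\ge (t+1-a)/2\qquad\text{and}\qquad d=O\bigl(a+(t+1)\log(2an)\bigr).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:depth}.
\end{proof}

\subsection{Selecting an Optimal Structure}

The proof of Theorem~\ref{thm:cost} turns any linking $L$ into a derivation with $w-v-|L|$ equalities. So minimising equalities amounts to finding a largest linking.

For a local variable $Y$, let $\nout(Y)$ and $\nin(Y)$ count the output and input places that hold $Y$. Let $x$ count the output places that hold $X$. Let $H$ be the digraph on the literals of $C$ with an arc for every link. A strongly connected component of $H$ is \emph{terminal} if no arc leaves it. It is \emph{tight} if it is terminal and each of its literals has a local output $Y$ with $\nout(Y)\le\nin(Y)$. Let $z$ be the number of tight components.

\begin{theorem}
\label{thm:compute}
Let $C\in\Lang$.
\begin{enumerate}
\item[(a)] If $\M$ is non-recursive, a largest linking can be found by bipartite matching.
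\item[(b)] If every mode has at most one output, a largest linking can be found in polynomial time, and
\[
\kappa(C)=\sum_{Y\ \mathrm{local}}\bigl(\max\{\nout(Y),\nin(Y)\}-1\bigr)+x+z .
\]
\item[(c)] For any $\M$, a linking $L$ with $w-v-|L|\le2\kappa(C)$ can be found in polynomial time.
\item[(d)] For the head mode $p(+\gamma)$ and the single body mode $q(+\gamma,-\gamma,-\gamma)$, deciding whether $\kappa(C)\le k$ is NP-complete. It remains NP-hard for reduced $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:compute}.
\end{proof}

\section{Related Work}
\label{sec:related}

The relevant work falls into three groups: classes of relational features, conjunctive queries, and decompositions of graphs.

On relational features, the closest work is that of \citet{sbds}. The operators, the $\M$-simple clauses, linear derivations and CRMs are all theirs, and we know of no later strengthening of their Derivation Lemma. The idea of decomposing a clause into pieces with one sink is due to \citet{mccreath}. \citet{saha} compare several classes of features, and \citet{kuzelka} construct acyclic features efficiently from smaller blocks. In that work tree-shaped features are the ones to be constructed. Here a particular family of trees generates all features, including cyclic ones, and each member of the family is indispensable.

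From the theory of clauses and conjunctive queries we take homomorphisms and reduction \citep{plotkin,chandra}, and the evaluation of acyclic queries \citep{yannakakis}. Lemma~\ref{lem:unfold} is a form of the familiar unravelling of a structure into a tree. What is specific to modes is that these trees are rigid, and this is what makes a least basis exist.

Adding an equality is the reverse of splitting a vertex. The number of splits needed to turn an undirected graph into disjoint paths has been determined through trail decompositions \citep{gaikwad,abukhzam}. For modes with one input and one output, Theorem~\ref{thm:compute}(b) is a directed analogue of those formulas. Theorem~\ref{thm:cost} allows any arity, and minimises over all logically equivalent clauses and all choices of elementary inputs. Lemma~\ref{lem:real} below is a version of the characterisation of firing counts in communication-free Petri nets by \citet{esparza}, and we include a proof for convenience. The upper bound in Proposition~\ref{prop:tree} uses the balanced tree decompositions of \citet{bodlaender}.

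\section{Conclusion}
\label{sec:concl}

The $\M$-simple clauses suffice for composing all the features of a mode language. We have shown that exactly the elementary ones are needed. We have also found the exact number of equalities required by each feature, and its CRM depth to within two layers.

The Least Basis Theorem gives a direct test for a proposed input layer. For example, the experiments of \citet{sbds} use inputs with at most two body literals. That length bound admits every elementary clause for their Trains modes. For their chemical modes it excludes the elementary clauses in which two $\pr{has\_struc}$ literals feed $\pr{connected}$, and no amount of composition recovers those features.

Some questions remain. The least total number of steps is determined here only to within a factor of about three. Our cost formulas apply to $\red(C)$, which is hard to compute in general. Equivalence has been purely logical, and a particular background theory may permit a smaller basis. Finally, we have made no empirical study of how the least basis affects learning.

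\appendix

\section{Proof of the Cost Theorem}
\label{app:cost}

\paragraph{Lower bound.}
Let $W$ be the union of the inputs of a derivation for $C$ from $\El$. By Lemma~\ref{lem:glue}, it is enough to show that every lifting of $C$ to $W$ has excess at least $\kappa(C)$.

Distinct literals of $C$ have distinct chosen literals. So the $w$ active places of $C$ correspond to $w$ distinct places of $W$. Each of these holds a local variable. For an output place this is because the inputs are elementary, and for an input place it is because $g$ fixes $X$.

In $W$, a local variable is in one output place and at most one input place. Hence the only repetitions among these $w$ variables are disjoint pairs, each made of an output place and an input place. Applying $g$ shows that each pair is a link of $C$; its variable is local because the input place is active. Let $L$ be the set of these links. In $W$, each literal feeds at most one place, each input place is fed at most once, and feeding is acyclic. So $L$ satisfies L1--L3. Therefore $|\hat V|\ge1+w-|L|\ge1+w-\mu$. As $|\Var(C)|=v+1$, the excess is at least $w-v-\mu$.

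\paragraph{Upper bound.}
Let $L$ be any linking. We construct $W$ and $g$ in two stages.
\begin{enumerate}
\item Form $\hat l$ from each $l\in C$ by putting a fresh variable in every active place. The two places of a link in $L$ receive the same variable, and otherwise all these variables are distinct. This is well defined, since the links in $L$ are disjoint pairs of places. Let $g$ send each fresh variable to the one it replaced.
\item Consider each active input place that no link of $L$ enters. Say it holds $Y$ in $l$ and $U$ in $\hat l$. Some literal of $C$ has output $Y$. Add an unfolding of $C$ at that literal, on fresh variables, and rename the corresponding output of its sink to $U$. Extend $g$ by the homomorphism of the unfolding.
\end{enumerate}
This is a lifting with $|\hat V|=1+w-|L|$.

By L3, no local variable occurs twice in any $\hat l$, and $X$ is in no output place. Each local input of $\hat l$ is fed either by one chosen literal or by its own unfolding. By L1 and L3, the links form a forest directed towards its roots. Induction along this forest shows that each $\hat l$, together with everything that feeds it directly or indirectly, is an elementary clause. The roots are the $n-|L|$ literals that no link of $L$ leaves. So $W$ is a union of $n-|L|$ elementary clauses that share no local variable. Conjoin them, and add the $w-v-|L|$ equalities from the proof of Lemma~\ref{lem:glue}. Taking $|L|=\mu$ completes the proof. \qed

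\section{Depth of Derivations}
\label{app:depth}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Write $\kappa=\kappa(C)$ and $c_0=c_0(C)$.

\emph{Lower bounds.} Take a derivation for $C$ with $m$ inputs, $k$ steps $\rho_1$ and $j$ steps $\rho_2$, and take a lifting of $C$ to the union of its inputs. Let $K$ be an elementary component of $C$, let $l\in K$, and let $E$ be an input containing $\hat l$. Suppose $\lambda\in E$ has $g(\lambda)\in K$ and feeds $\lambda'$. The connecting variable maps to an output variable of $K$, which is local because $K$ is elementary. So $g(\lambda')\in K$. Following the path from $\hat l$, we find that $g$ sends the sink of $E$ into $K$. Different elementary components therefore need different inputs, and $m\ge c_0$.

The derivation graph is connected, with $m+k+j$ vertices and at most $k+2j$ edges. Hence $j\ge m-1$. By Theorem~\ref{thm:cost}, $k\ge\kappa$, so there are at least $N-1$ steps. The depth of a linear derivation equals its number of steps. A derivation of depth $d$ has at most $2^d-1$ steps, since each step has at most two operands. Thus $2^d\ge N$.

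\emph{Upper bounds.} Use the inputs and the $\kappa$ equalities constructed in Appendix~\ref{app:cost}. Call an input \emph{untouched} if none of its local variables occurs in an equality. We claim that at most $c_0$ inputs are untouched.

Let $E$ be untouched, let $\hat E$ be the set of its chosen literals, and put $K=g(\hat E)$. Every member of a fibre in $\hat V$ with two or more elements occurs in an equality. So each local variable of $\hat E$ is alone in its fibre. It follows that $g$ maps $\hat E$ isomorphically onto $K$, and that no literal outside $K$ contains a local variable of $K$. Since $\hat E$ is connected by links, $K$ is a component. Each local variable of $K$ is an output of some literal of $C$, and that literal must be in $K$. So each local input of $\hat E$ is fed from within $\hat E$, and no unfolding was attached. Thus $E=\hat E$, and $K$ is elementary. Different inputs give different components, which proves the claim. If $\kappa=0$ then every input is untouched, so $N\ge1$ in all cases.

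An equality touches at most two inputs, so there are at most $2\kappa+c_0$ inputs. The linear derivation then has at most $3\kappa+c_0-1\le3N-1$ steps. This proves (a).

For (b), treat each equality separately. If its variables come from two different inputs, conjoin those inputs. Then apply $\rho_1$. This gives $\kappa$ clauses of depth at most 2. Together with the untouched inputs, they are at most $N$ clauses, and their union consists of all the inputs and all the equalities. Conjoin them along a balanced binary tree of height at most $\lceil\log_2N\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
\emph{Lower bound.} Take a tree-like derivation of depth $d$, rooted at its last clause $D\equiv C$. Let $G_D$ be the graph on the local variables of $D$ in which two variables are adjacent if they share a literal or an equality. Give each vertex $u$ of the derivation the bag $A_u$ of local variables named by the $\rho_1$ steps on the path from $u$ to the root, inclusive. Then $|A_u|\le2d$. Below each input $u$, attach its tree of literals, and give a literal $\lambda$ the bag consisting of $A_u$ and the local variables of $\lambda$.

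Every edge of $G_D$ is in a bag. A variable named in no equality is in one bag, or in two adjacent bags. If a variable is named in an equality, then all the steps naming it lie on the path from its input to the root. Its bags then form the whole subtree below the highest such step, including that step. We therefore have a tree decomposition of width at most $2d+a-1$. The graph of $\overline D$ is a minor of $G_D$: delete the variables identified with $X$ and contract the remaining equalities. By F3, it contains a copy of the graph of $C$. Hence $t\le2d+a-1$.

\emph{Upper bound.} A graph with $v$ vertices and treewidth $t$ has a rooted binary tree decomposition of width at most $3t+2$ and height $O(\log(v+2))$ \citep{bodlaender}. Take one for the graph of $C$, noting that $v\le an$. The local variables of a literal form a clique, so they lie in a common bag. By inserting balanced trees of duplicate bags, we can give each literal its own leaf containing these variables. The tree stays binary and has height $O(\log(2an))$. Ignore subtrees that contain no literal.

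Apply Appendix~\ref{app:cost} with the empty linking, which gives one input per literal, and place each input at its leaf. Work upwards, maintaining the following invariant: among $X$ and the variables of the chosen literals below the current node, those with the same $g$-image have been identified. A leaf needs at most $a$ equalities. A node with two children needs one $\rho_2$ step, and one equality for each local variable of $C$ that occurs in literals on both sides. Such variables lie in the node's bag, so there are at most $3t+3$ of them. At the root we have made exactly the identifications of Lemma~\ref{lem:glue}, and the stated bound follows.
\end{proof}

\section{Finding a Largest Linking}
\label{app:compute}

\begin{lemma}[after \citealp{esparza}]
\label{lem:real}
Suppose each literal of $C$ has at most one output place. Let $T$ be a set of literals with local outputs, in which at most $\nin(Y)$ literals have output $Y$, for each $Y$. Suppose each literal of $T$ has a path in $H$ to a literal outside $T$. Then a linking of size $|T|$ exists and can be found in polynomial time.
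\end{lemma}

\begin{proof}
We repeatedly link a literal of $T$ to a literal outside $T$, and then remove it from $T$. This ensures L1 and L3. Call an input place \emph{free} if no link chosen so far enters it, and \emph{open} if it is free and its literal is outside $T$. We link only to open places, which ensures L2. All input places of literals in $T$ are free. Write $T_Y$ for the set of literals in $T$ with output $Y$. We maintain two invariants, which hold initially:
\begin{enumerate}
\item[I1.] $|T_Y|$ is at most the number of free places holding $Y$.
\item[I2.] Each literal of $T$ has an \emph{exit path}: a path of links of $C$ that runs through $T$ and ends at an open place.
\end{enumerate}
If $T\ne\emptyset$, then I2 gives an open place holding some $Y$ with $T_Y\ne\emptyset$. We link a literal $l\in T_Y$, specified below, to that place. This preserves I1, and the input places of $l$ become open. An old exit path that avoids $T_Y$ survives, since its last place does not hold $Y$. One that first meets $T_Y$ at $l$ can stop there. So I2 is preserved provided the remaining members of $T_Y$ still have exit paths.

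Suppose first that $T$ contains a path of positive length from $T_Y$ to $T_Y$, possibly closed. Take a shortest one, and let $l$ be its last literal. Its interior avoids $T_Y$. All members of $T_Y$ have the same output, so each remaining member can follow this path to an input place of $l$.

Otherwise, take any $l\in T_Y$. If another member of $T_Y$ remains, I1 gives a free place holding $Y$. If that place is open, we are done. If not, it belongs to some $l'\in T$. The old exit path of $l'$ avoids $T_Y$, or we would be in the first case. So it survives, and each remaining member of $T_Y$ has an exit path through $l'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
Form a bipartite graph between literals and input places, with an edge for each link. The sets of links that satisfy L1 and L2 are exactly its matchings.

(a) A cycle of links gives a cycle in the graph of symbols. If $\M$ is non-recursive, L3 therefore holds automatically.

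(b) Put $\mu_0=\sum_Y\min\{\nout(Y),\nin(Y)\}$. Since $w=x+\sum_Y(\nout(Y)+\nin(Y))$, we must show that $\mu=\mu_0-z$. Call a terminal component \emph{live} if it contains an arc. Any other terminal component is a single literal that no link leaves. Tight components are live. For a live component $K$, let $Z_K$ be the set of its output variables. Each $Y\in Z_K$ is an input of some literal, and all such literals are in $K$. So the sets $Z_K$ are disjoint.

A linking has at most $\min\{\nout(Y),\nin(Y)\}$ links on $Y$. Suppose $K$ is tight and this bound is attained for every $Y\in Z_K$. Then every literal of $K$ has a link of the linking leaving it, and these links stay in $K$, contrary to L3. Each tight component thus loses at least one link, and $\mu\le\mu_0-z$.

For the converse, mark one literal in each terminal component. In a live component that is not tight, mark a literal whose output has $\nout(Y)>\nin(Y)$. For each $Y$, put into $T$ as many unmarked literals with output $Y$ as possible, up to $\nin(Y)$. If $\nin(Y)>0$, at most one literal with output $Y$ is marked, because the $Z_K$ are disjoint. So marking loses one literal for each tight component and none otherwise, and $|T|=\mu_0-z$. Every literal has a path to a marked literal, and Lemma~\ref{lem:real} applies.

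(c) Take a maximum matching, which has at least $\mu$ links. By L1, its directed cycles have no literal in common. Say there are $y$ of them. Deleting one link from each gives a linking $L$ with $w-v-|L|\le\kappa(C)+y$. It remains to show that $y\le\kappa(C)$.

Form the bipartite multigraph of literals and local variables, with an edge for each place that holds a local variable. It has $n+v$ vertices and at most $w$ edges. If it has $c$ connected components, its cycle space has dimension at most $w-n-v+c$. Our $y$ cycles give edge-disjoint non-empty closed trails, which are independent in that space. So $y\le w-v-(n-c)$. A linking is a forest on the literals with no link between components, so $\mu\le n-c$. Hence $y\le\kappa(C)$.

(d) A linking is a certificate, so the problem is in NP. The Hamiltonian cycle problem is NP-complete for digraphs whose indegrees and outdegrees are at most two \citep{plesnik}. Let $G$ be such a digraph. We may assume that it is strongly connected and has at least two vertices. Choose a vertex $s$, redirect the arcs entering $s$ to a new vertex $s'$, and give $s'$ a loop. Call the result $G'$, and let $n$ be its number of vertices. Then $G$ has a Hamiltonian cycle iff $G'$ has a Hamiltonian path. Every vertex of $G'$ is reachable from $s$ and has outdegree one or two.

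Take a variable $Y_u$ for each vertex $u$, with $Y_s=X$. Let $C$ have the literal $q(Y_u,Y_{u_1},Y_{u_2})$ for each $u$, where $u_1,u_2$ are the out-neighbours of $u$, repeated if there is only one. Breadth-first order shows that $C\in\Lang$. Each variable is the input of exactly one literal. So a homomorphism $C\to C$ that fixes $Y_u$ also fixes $Y_{u_1}$ and $Y_{u_2}$. Starting from $X$, it fixes every variable, and $C$ is reduced.

We have $w=3n-1$ and $v=n-1$, so $\kappa(C)=2n-\mu$. Each literal has one input place, so a linking describes a set of vertex-disjoint paths in $G'$, and every such set arises. Hence $\kappa(C)\le n+1$ iff $G'$ has a Hamiltonian path.
\end{proof}

\section{Unconstrained Modes}
\label{app:mc1}

\begin{proof}[Proof of Proposition~\ref{prop:mc1}]
Given a clause, fix declarations for its literals that show it to be in the mode language. Treat different declarations as different predicates. Then MC1 holds, and Theorem~\ref{thm:least} gives a derivation from elementary clauses. Restoring the predicate names preserves both the derivation and the equivalence.

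For the second statement, take the head mode $p(+\gamma)$ and the body modes $r(+\gamma,-\delta)$, $r(-\gamma,+\delta)$ and $u(+\delta)$. Each place still holds a variable of a fixed type. This is the only consequence of MC1 used in Lemma~\ref{lem:glue} and Theorem~\ref{thm:exact}, so both apply. The $r$-literals of any clause form a connected bipartite graph containing $X$. Let $R$ be the clause $r(X,Y)$, and for $k\ge1$ let $Z_k$ be
\[
r(X,Y_1),\ r(X_1,Y_1),\ r(X_1,Y_2),\ \dots,\ r(X_{k-1},Y_k),\ u(Y_k).
\]
This is a path of length $2k-1$ from $X$, with $u$ at its far end.

A clause without $u$ is equivalent to $R$. Suppose instead that the nearest variable carrying $u$ is at distance $2k-1$ from $X$. A shortest path to it is a copy of $Z_k$. The whole clause also maps to $Z_k$: send a variable at distance $j\le2k-1$ to position $j$ on the path, and send more distant variables to the last two positions according to parity. So the clause is equivalent to $Z_k$.

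Homomorphisms do not increase distances. Hence $R$ and the $Z_k$ are reduced, and $Z_j$ maps to $Z_k$ only if $j\ge k$. When $j\ge k$, the map just described is onto. No $Z_j$ maps to $R$, and $R$ covers no $u$-literal. By Theorem~\ref{thm:exact} and F3, a set is complete iff it contains an equivalent of $R$ and equivalents of infinitely many $Z_j$. Such a set stays complete when any one clause containing $u$ is removed.
\end{proof}

\end{document}
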